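# The Cost of Nonessential Pieces in Newton Methods for Normal Maps with Polyhedral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Han–Sun Newton method for $F(\Pi_C(x))+x-\Pi_C(x)=0$, where $C=\{z\in\mathbb R^n\mid Az\le a\}$ has $m$ constraints, may use pieces of $\Pi_C$ that are not essentially active. We show that a worst-case choice of such pieces can delay exact termination exponentially. For $F(z)=\mu z+c$ on the orthant, with $\mu\ge 1/2$ and $\mu\ne1$, essential pieces always give the solution in two steps, whereas $6n$ redundant inequalities allow $2^{\Omega(n)}$ steps for suitable $c$ and $x^0$. Runs of length $2^{m^{1-o(1)}}$ occur even when every inequality defines a facet and the condition number $\chi$ of $A$ satisfies $\log\chi=O(m^2)$. In contrast, for affine $F$ satisfying a contraction condition with a fixed factor, essential pieces need only $O(m\log 2\chi)$ steps. If moreover $A$ is integral with subdeterminants bounded by $\Delta$, every choice of pieces needs only $O(m\log(2mn\Delta))$ steps, and this order is attained.

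**Key Words.** Normal maps, Newton methods, HS-Jacobian, essentially active pieces, finite termination.

## 1. Introduction

Let $\Pi_C$ be the Euclidean projector onto a nonempty polyhedron
$$C=\{z\in\mathbb R^n\mid Az\le a\},\qquad A\in\mathbb R^{m\times n}.$$
The variational inequality defined by $C$ and a map $F$ is equivalent to the normal map equation (Ref. 1)
$$H(x):=F(\Pi_C(x))+x-\Pi_C(x)=0.\tag{1}$$

The Newton methods of Kojima and Shindo (Ref. 2) and Qi (Ref. 3) linearize an essentially active piece of $H$. Building on Pang and Ralph (Ref. 4), Han and Sun (Ref. 5) replaced the B-subdifferential $\partial_B\Pi_C(x)$ by a larger set $\mathscr P(x)$, whose elements can be read off from a multiplier of the projection problem. This set is now called the HS-Jacobian and is widely used; see, e.g., Refs. 6 and 7. When the Newton matrices at the solution are nonsingular, the additional pieces do no local harm. In particular, for affine $F$ the method still terminates in one step from nearby points.

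We ask whether the additional pieces cost anything outside that neighborhood. To our knowledge, this question has not been considered. The answer has the following parts, in which $\chi$ is a condition number of $A$ and $\rho$ is a contraction factor, both defined in Section 2.

(i) Let $F(z)=\mu z+c$, with $\mu\ge1/2$ and $\mu\ne1$. On the orthant, essential pieces always give the solution in two steps. After $6n$ redundant inequalities are added, there are $c$ and $x^0$ for which the Han–Sun method can take $2^{\Omega(n)}$ steps. The lower bound holds for every polyhedron with a vertex. For $0<\mu<1/2$, the method can cycle on the planar orthant.

(ii) Removing redundancy and ill-conditioning is no remedy. For every positive $\mu\neq1$, there are cones described by their $m$ facets, with $\log\chi=O(m^2)$, on which the method can take $2^{m^{1-o(1)}}$ steps. The exponent is nearly optimal, since $2^m$ is an upper bound when $\rho<1$.

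(iii) If $F$ is affine and $0<\rho<1$, essential pieces give termination within $2m\lceil\log(2\chi)/\log(1/\rho)\rceil$ steps. So do the pieces selected by the lexicographically smallest multiplier. By (ii), no bound polynomial in $m$ and $\log\chi$ holds for the whole HS-Jacobian.

(iv) Under the same assumptions, if $A$ is integral with subdeterminants at most $\Delta$ in modulus, every choice of pieces gives termination within $2m\lceil\log(3mn^2\Delta^3)/\log(1/\rho)\rceil$ steps. This bound is attained up to an absolute constant on a family of problems.

The lower bounds concern exact termination in exact arithmetic, under the worst choice of pieces that the method permits. They require special vectors $c$; see Remark 6.1.

The closest earlier results concern essential or Clarke Jacobians. Global linear convergence under norm conditions is known for absolute value equations (Ref. 8), and for normal maps on cones when $\|F'-I\|<1/2$ (Ref. 9). Lemma 2.1 below is an adaptation of those arguments. On the orthant, finite termination is known for M-matrices (Ref. 10), and cycling is known for P-matrices (Ref. 11). Ref. 12 gives an explicit threshold for one-step termination of a related method. Ref. 13 gives an exponential lower bound for a different algorithm, the active-set method for convex maximization. None of these compares two generalized Jacobians on the same problem.

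Bounds that depend on the constraint matrix but not on the remaining data go back to Tardos (Ref. 14) and to Vavasis and Ye (Ref. 15). Our upper bounds follow that tradition and the counting arguments of Ye (Ref. 16) and Radzik (Ref. 17). The construction for (ii) uses the bounded-width programs of Ben-Or and Cleve (Refs. 18 and 19).

Section 2 contains definitions and two lemmas. We prove (i) in Section 3, (ii) in Section 4, and (iii) and (iv) in Section 5. Section 6 explains how to avoid the slow runs.

## 2. Basic Preliminaries

Norms are Euclidean, and the rows $A_i$ of $A$ are nonzero. An equation is written as two inequalities, which can only enlarge $\mathscr P$. We identify linear forms with vectors, and $N_C(z)$ is the normal cone of $C$ at $z$.

Let $I(x)$ be the set of constraints active at $\Pi_C(x)$, and put
$$\mathscr M(x)=\{\lambda\ge0\mid A^T\lambda=x-\Pi_C(x),\ \operatorname{supp}\lambda\subseteq I(x)\}.$$
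Call $K$ *independent* if the rows of $A_K$ are linearly independent. The family $\mathscr B(x)$ consists of the independent sets $K$ with $\operatorname{supp}\lambda\subseteq K\subseteq I(x)$ for some $\lambda\in\mathscr M(x)$. Put
$$A_K^+=A_K^T(A_KA_K^T)^{-1},\qquad P_K=I-A_K^+A_K,\qquad \mathscr P(x)=\{P_K\mid K\in\mathscr B(x)\}.$$
For $K\in\mathscr B(x)$, we have
$$\Pi_C(x)=P_Kx+A_K^+a_K,\qquad P_K(x-\Pi_C(x))=0.\tag{2}$$
Moreover, $\partial_B\Pi_C(x)\subseteq\mathscr P(x)$; see Ref. 5, Eq. (9).

Unless stated otherwise, $F(z)=Mz+c$. The Han–Sun iteration is
$$x^{k+1}=x^k-W_k^{-1}H(x^k),\qquad W_k=MP_k+I-P_k,\qquad P_k\in\mathscr P(x^k).\tag{3}$$
A *run* is any sequence generated by (3). Its *length* is the first $k$ with $H(x^k)=0$. A run is *essential* if $P_k\in\partial_B\Pi_C(x^k)$ for all $k$. Essential runs depend on the set $C$ but not on its description. By (2), a step that uses $K$ gives
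$$x^{k+1}=-W_k^{-1}\big(c+(M-I)A_K^+a_K\big).\tag{4}$$

Our condition number is the reciprocal of the parameter $\delta$ of Brunsch and Röglin (Ref. 20):
$$\chi=\max\left\{\frac{\|A_i\|}{\operatorname{dist}(A_i,\operatorname{span}\{A_j\mid j\in K\setminus\{i\}\})}\ \middle|\ K\text{ independent},\ i\in K\right\}.$$
The column of $A_K^+$ indexed by $i$ has norm equal to the reciprocal of the distance in this formula.

When $I+M$ is nonsingular and $S=(I+M)^{-1}(I-M)$ has norm less than one, put
$$\rho=2\|S\|/(1-\|S\|).$$
The *contraction condition* $\rho<1$ means $\|S\|<1/3$. It holds if $\|M-I\|<1/2$, and also if $M$ is symmetric with spectrum in $(1/2,2)$. For $M=\mu I$, we have $\rho=|1-\mu|/\min\{1,\mu\}$.

Given a solution $x^*$ of (1), write $z^*=\Pi_C(x^*)$ and define the *defect*
$$R(x,P)=\Pi_C(x)-z^*-P(x-x^*),\qquad P\in\mathscr P(x).$$

**Lemma 2.1.** If $\rho<1$, then (1) has a unique solution, all runs are well defined, and
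$$\|x^{k+1}-x^*\|\le\rho\|R(x^k,P_k)\|\le\rho\|x^k-x^*\|.\tag{5}$$
Every run has length at most $2^m$.

**Proof.** We have
$$H(x)=\tfrac12(I+M)\big[x-S(2\Pi_C(x)-x)\big]+c,$$
and $2\Pi_C-I$ is nonexpansive. The contraction principle gives a unique solution. Also,
$$W_k=\tfrac12(I+M)[I-S(2P_k-I)],\qquad W_k(x^{k+1}-x^*)=(I-M)R(x^k,P_k).$$
Since $\|2P_k-I\|=1$, the matrix $W_k$ is nonsingular and the first inequality in (5) follows.

Let $z=\Pi_C(x)$ and $P=P_K$ with $K\in\mathscr B(x)$. By (2), the defect has the orthogonal components
$$\begin{aligned}(I-P)R&=(I-P)(z-z^*)=A_K^+(a-Az^*)_K,\\ PR&=P[(x^*-z^*)-(x-z)]=P(x^*-z^*).\end{aligned}\tag{6}$$
Firm nonexpansiveness of $\Pi_C$ now gives
$$\|R\|^2\le\|z-z^*\|^2+\|(x-z)-(x^*-z^*)\|^2\le\|x-x^*\|^2.$$
Finally, the errors decrease strictly, so by (4) no set $K$ is used twice before termination. □

Both exponential lower bounds rest on the next lemma. For $M=\mu I$, we write $\beta=1/\mu-1$.

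**Lemma 2.2.** Let $\mu>0$, $\mu\ne1$, $z^*\in C$, and $v\in\operatorname{int}N_C(z^*)$. Suppose that vectors $y,h_0,\dots,h_{T-1}$ have the following properties.

(a) For each $k$, there is a set $I_k$ of constraints active at $z^*$ whose normals span $h_k^\perp$, and $v$ is a combination of these normals with positive coefficients.

(b) The numbers $h_k^Ty$ are nonzero, and
$$h_{k+1}^Ty=-\beta\,\frac{h_{k+1}^Th_k}{h_k^Th_k}\,h_k^Ty,\qquad 0\le k<T-1.$$

For small $\eta>0$, put $x^*=z^*+v+\eta y$ and $F(z)=\mu(z-z^*)+z^*-x^*$. Then there is a run of length $T+1$ lying in $z^*+\operatorname{int}N_C(z^*)$. The essential run with the same starting point has length one.

**Proof.** Let $P_k=h_kh_k^T/h_k^Th_k$, and define
$$x^0=x^*-\eta P_0y,\qquad x^{k+1}=x^*+\beta\eta P_ky,\quad 0\le k<T.$$
These points differ from $x^*$. For small $\eta$, they and $x^*$ lie in $z^*+\operatorname{int}N_C(z^*)$, where $\Pi_C\equiv z^*$ and $H(x)=x-x^*$.

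By (a), $h_k^Tv=0$. Together with (b), this gives $x^k-z^*\in h_k^\perp$ for $k<T$. By (a) again, the cone generated by the normals in $I_k$ contains a neighborhood of $v$ in $h_k^\perp$. It therefore contains $x^k-z^*$ when $\eta$ is small. By Carathéodory's theorem, $x^k-z^*$ is a nonnegative combination of independent normals from $I_k$. Extend these within $I_k$ to a basis of $h_k^\perp$. The resulting index set belongs to $\mathscr B(x^k)$, so $P_k\in\mathscr P(x^k)$.

Since $W_k^{-1}=I+\beta P_k$, the Newton step from $x^k$ leads to
$$x^*-\beta P_k(x^k-x^*)=x^*+\beta P_k(x^*-z^*)=x^{k+1}.$$
At $x^0$ and at $x^T$, the only essential projector is $0$, and it leads to $x^*$ in one step. □

## 3. Redundant Inequalities

**Theorem 3.1.** Let $C\subseteq\mathbb R^n$ be any polyhedron with a vertex. Let $\mu\ge1/2$, $\mu\ne1$, and let $d,\ell\ge1$ be integers with $10d+2\ell+2\le n$. One can add at most $6n$ redundant inequalities to the description of $C$, and choose $c$, so that some run for $F(z)=\mu z+c$ has length $\ell2^d+1$. The essential run with the same starting point has length one.

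**Proof.** Put $\epsilon=-\beta/2$, so that $0<|\epsilon|\le1/2$. For $1\le i\le d$ and $\sigma\in\{0,1\}$, let $r_{i\sigma}=\epsilon^{\sigma2^{i-1}}$, and choose $b_{i\sigma}\in\mathbb R^4$ with
$$\|b_{i\sigma}\|^2=1-r_{i\sigma}^2/2.$$
(The four coordinates serve to make the data integral in Theorem 5.2.)

Let $N=10d+2\ell+1$. The coordinates of $\mathbb R^N$ are a scalar $p_0$ and two groups, numbered $0$ and $1$. Each group consists of scalars $p_1,\dots,p_d$, vectors $q_1,\dots,q_d\in\mathbb R^4$, and scalars $w_0,\dots,w_{\ell-1}$.

For $0\le k<\ell2^d$, write $k=j2^d+\sum_i\sigma_i2^{i-1}$ with binary digits $\sigma_i$. Define $h_k$ by $p_0=1$ and, in group $k\bmod2$, by
$$p_i=\tfrac12r_{i\sigma_i}p_{i-1},\qquad q_i=b_{i\sigma_i}p_{i-1}\quad(1\le i\le d),\qquad w_j=p_d.\tag{7}$$
All other coordinates of $h_k$ are zero. Since $\|q_i\|^2=p_{i-1}^2-2p_i^2$, a telescoping sum gives $\|h_k\|^2=2$. Consecutive vectors share only the coordinate $p_0$, so $h_{k+1}^Th_k=1$.

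Let $y$ have the entry $\epsilon^{j2^d}$ at $w_j$ in both groups, and zeros elsewhere. Then $h_k^Ty=2^{-d}\epsilon^k$. Thus (b) of Lemma 2.2 holds with $T=\ell2^d$.

Let $\mathscr E$ consist of the linear forms defining the equations (7), for both groups and all values of $\sigma_i$ and $j$, together with the coordinate forms other than $p_0$. There are $20d+2\ell+N-1<3N$ of them. Each line $\mathbb Rh_k$ is the common kernel of a subset of $\mathscr E$.

Take a vertex $z^*$ and a nonzero $v\in\operatorname{int}N_C(z^*)$. Embed $\mathbb R^N$ isometrically in $v^\perp$, and add to $\mathscr E$ a basis of its orthogonal complement in $v^\perp$. Now $|\mathscr E|\le3n$, and each space $v^\perp\cap h_k^\perp$ is spanned by a subset $\mathscr E_k$ of $\mathscr E$.

For each $f\in\mathscr E$, choose $\kappa_f>0$ with $v\pm\kappa_ff\in N_C(z^*)$, and add the two redundant inequalities
$$(v\pm\kappa_ff)^T(z-z^*)\le0.\tag{8}$$
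The normals with $f\in\mathscr E_k$ span $h_k^\perp$, and their average is $v$. Hence (a) holds, and Lemma 2.2 applies. □

**Corollary 3.1.** Let $C=\mathbb R^n_+$ and $F(z)=\mu z+c$, with $\mu>0$.

(i) For every $c$, every essential run has length at most two.

(ii) If $\mu\ge1/2$, $\mu\ne1$, and $n\ge14$, then for some $c$ and some description of $C$ by at most $7n$ inequalities, there is a run longer than $2^{\lfloor(n-4)/10\rfloor}$.

(iii) If $\mu<1/2$ and $n=2$, then for some $c$ and some description of $C$ by four inequalities, there is a run that cycles.

**Proof.** (i) Essential projectors are diagonal, so $x^{k+1}=-W_k^{-1}c$ has the same sign pattern as $-c$. The second step therefore gives $x_i=-c_i/\mu$ where $c_i<0$, and $x_i=-c_i$ elsewhere. This is the solution.

(ii) Take $\ell=1$ in Theorem 3.1.

(iii) Since $\beta>1$, there is $r\in(0,1)$ with $\beta=(1+r^2)/(2r)$. Add the inequalities $z_1+rz_2\ge0$ and $rz_1+z_2\ge0$, and take $c=(1,1)$, so that $x^*=-c$. At
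$$x=-\frac{1+r}{2r}(1,r),$$
the projector $P$ onto the line spanned by $(r,-1)$ belongs to $\mathscr P(x)$. It leads to
$$x^*+\beta Px^*=-\frac{1+r}{2r}(r,1).$$
By symmetry, the next step can return to $x$. □

The quasi-Newton method of Ref. 5 replaces $M$ in (3) by a matrix $D_k$, which is updated by Broyden's formula along $\Pi_C(x^{k+1})-\Pi_C(x^k)$. We use the convention $D_{k+1}=D_k$ when this difference is zero.

**Corollary 3.2.** Every run constructed by Lemma 2.2 is also a run of the quasi-Newton method with $D_0=\mu I$, for any map $F$ with $F(z^*)=z^*-x^*$.

**Proof.** All iterates project to $z^*$. Hence $D_k=\mu I$ and $H(x^k)=x^k-x^*$ throughout. □

In particular, take $F(z)=z-x^*$. The quasi-Newton method can then need exponentially many steps, although $H(x)=x-x^*$ on all of $\mathbb R^n$ and $D_0$ is arbitrarily close to $F'$.

## 4. Well-Conditioned Cones without Redundancy

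The inequalities (8) are redundant, and some subsets of them are nearly dependent. We now remove both features. Near dependence comes from multiplying by the tiny numbers $r_{i1}$. We avoid it by forming the same products with matrices that stay nonsingular as these numbers tend to zero.

Write $E_{ij}(\xi)=I+\xi e_ie_j^T$ for $i\ne j$. The following lemma is a version of the constructions of Refs. 18 and 19. We include a proof.

**Lemma 4.1.** Let $r\ge2$, $t\ge0$, and $d=r^t$. In dimension $D=r+3$, each matrix $E_{ij}(\xi_1\cdots\xi_d)$ is, identically in $\xi$, a product of at most $2(4r)^t-1$ factors of the forms $E_{i'j'}(\pm1)$ and $E_{i'j'}(\pm\xi_\nu)$. Each variable occurs in exactly $4^t$ factors.

**Proof.** The case $t=0$ is trivial. For $t\ge1$, divide the variables into $r$ equal groups, with products $Y_1,\dots,Y_r$. Let $k_0,\dots,k_r$ be the indices other than $i$ and $j$, and put
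$$X=E_{k_0k_1}(Y_1)\cdots E_{k_{r-1}k_r}(Y_r),\qquad u=Xe_{k_r}.$$
Then $u_{k_0}=Y_1\cdots Y_r$ and $u_i=u_j=0$. Therefore
$$Z:=XE_{k_rj}(1)X^{-1}=I+ue_j^T,\qquad E_{ik_0}(1)\,Z\,E_{ik_0}(-1)\,Z^{-1}=E_{ij}(u_{k_0}).$$
The last product contains four constant factors and four copies of $X^{\pm1}$. Apply the induction hypothesis to the factors of $X$. The inverse of a product of the stated form has the same form and length, and $4r(2(4r)^{t-1}-1)+4\le2(4r)^t-1$. □

We also use Rado's theorem (Ref. 21): subspaces $V_1,\dots,V_p$ contain linearly independent vectors $v_i\in V_i$ if and only if
$$\dim\sum_{i\in J}V_i\ge|J|\qquad\text{for all }J\subseteq\{1,\dots,p\}.\tag{9}$$

**Theorem 4.1.** Let $\mu>0$, $\mu\ne1$, let $t\ge1$ be an integer, and put $d=2^{t^2}$. There is a pointed full-dimensional cone $C=\{z\in\mathbb R^n\mid Az\le0\}$, with $n\le m$ and $d\le m=O(8^td)$, such that:

(i) the $m$ inequalities define $m$ distinct facets;

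(ii) $\log\chi=O(m^2)$;

(iii) for some $c$, there is a run for $F(z)=\mu z+c$ of length $2^d+1$.

The implied constants are absolute. In particular, $d\ge m\,2^{-O(\sqrt{\log m})}$.

**Proof.** *Step 1: Blocks of linear forms.* Apply Lemma 4.1 with $r=2^t$ to write
$$E_{21}(\xi_1\cdots\xi_d)=T_L\cdots T_1,\qquad d\le L\le2\cdot4^td.$$
Let $\epsilon\in[0,1]$ be a parameter. If $T_l=E_{ij}(\pm\xi_\nu)$, put
$$U_{l0}=E_{ij}(\pm1),\qquad U_{l1}=-E_{ij}(\pm\epsilon^{2^{\nu-1}}).$$
If $T_l$ is constant, put $U_{l0}=T_l$ and $U_{l1}=-I$. For every $\epsilon$, including zero, the matrices $U_{l0}$, $U_{l1}$, and $U_{l0}-U_{l1}$ are nonsingular. Since $\|U_{l\sigma}\|\le2$, we may define the positive definite square roots
$$Q_{l\sigma}=\big(I-\omega_lU_{l\sigma}^TU_{l\sigma}/16\big)^{1/2},\qquad \omega_l=2\ \ (l<L),\quad\omega_L=1.$$

A *track* is a set of variables $g_0,\dots,g_L,q_1,\dots,q_L\in\mathbb R^D$. It carries the following *blocks* of linear forms. The initial block consists of coordinates $2,\dots,D$ of $g_0$. For $1\le l\le L$ and $\sigma\in\{0,1\}$, block $(l,\sigma)$ consists of the $2D$ components of
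$$g_l-\tfrac14U_{l\sigma}g_{l-1},\qquad q_l-(-1)^\sigma Q_{l\sigma}g_{l-1}.\tag{10}$$
The coordinates of $\mathbb R^n$ are a scalar $\zeta$ and two tracks, each with its own blocks. For a block $G$, let $V_G(\epsilon)$ be the span of $\zeta$ and the forms of $G$.

*Step 2: The dimension of any sum of the spaces $V_G(\epsilon)$ is independent of $\epsilon$.* Consider the common kernel of a nonempty collection of these spaces. On it, $\zeta=0$. Cut each track at every $l$ for which neither $(l,0)$ nor $(l,1)$ is in the collection. At a cut, $q_l$ is free; elsewhere it is determined by $g_{l-1}$. Within a segment, any one of the vectors $g_l$ determines all the others.

If a segment contains both $(l,0)$ and $(l,1)$ for some $l$, then $g_{l-1}=0$, and the segment contributes dimension $0$. Otherwise, it contributes $1$ if it contains $g_0$ and the initial block is in the collection, and $D$ in all other cases. None of these numbers depends on $\epsilon$.

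*Step 3: The inequalities.* Let $f_1(\epsilon),\dots,f_p(\epsilon)$ be the forms of a block. For each $j$ and each sign, introduce one inequality
$$\zeta+\sum_{i=1}^pu_if_i(\epsilon)\le0,\qquad \big\|u\mp e_j/\|f_j(0)\|\big\|_\infty\le\frac1{\kappa D}.\tag{11}$$
Here $\kappa$ is a large absolute integer constant, and the vectors $u$, which do not depend on $\epsilon$, are fixed in Step 4. Call the resulting matrix $A(\epsilon)$. We have
$$m=16LD+4(D-1),\qquad n=1+2(2L+1)D,$$
which gives the stated sizes.

Since $1\le\|f_j(0)\|\le\sqrt2$ and $p\le2D$, the $2p$ vectors $u$ of a block contain the origin in the interior of their convex hull, provided that $\kappa\ge3$. Hence the rows of block $G$ span $V_G(\epsilon)$, and the coordinate vector $e_\zeta$ is a combination of them with positive coefficients. By Step 2, all the rows together span $\mathbb R^n$. So the cone is pointed, and $e_\zeta$ is interior to its normal cone at $0$. The point $-e_\zeta$ is interior to the cone itself.

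At $\epsilon=0$, each form has at most three nonzero coefficients, taken from a fixed finite set of algebraic numbers. No two forms are parallel; for the two blocks $(l,0)$ and $(l,1)$, this follows from the opposite signs of the diagonal entries in (10). The $m$ unit vectors $\hat f=\pm f_j(0)/\|f_j(0)\|$ are therefore separated by an absolute constant.

The matrix of forms of a block has norm at most $2$. Thus, in $A(0)$, the part of each row other than $\zeta$ is within $O(1/\kappa)$ of its own vector $\hat f$. For large $\kappa$, that row is strictly larger at $\hat f$ than every other row. Adding a suitable multiple of $e_\zeta$ to $\hat f$ gives a point at which this inequality is active and all the others are strict. So (i) holds for $A(0)$ and for all nearby matrices.

*Step 4: The condition number.* Call a set of rows *admissible* if the spaces $V_G$ of its rows, with repetitions, satisfy (9). By Step 2, this notion does not depend on $\epsilon$. An inadmissible set is dependent for every $\epsilon$.

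For an admissible set, Rado's theorem gives independent vectors in the corresponding spaces $V_G(0)$. After a perturbation and a scaling, their $\zeta$-coefficients equal one. Hence some maximal minor of these rows of $A(0)$ is a nonzero polynomial in the entries of the vectors $u$. It has degree at most one in each entry.

The product of these minors, one for each admissible set, has degree at most $2^m$ in each entry. The interval that (11) allows for an entry contains more than $2^m$ points of $(\kappa D2^m)^{-1}\mathbb Z$. We can therefore choose all entries in this grid so that the product is nonzero.

With this choice, the independent sets of $A(0)$ are exactly the admissible sets. By continuity, the same is true of $A(\epsilon)$ for small $\epsilon$. Consequently, $\chi$ is continuous at $\epsilon=0$ along this family. It remains so if $A(\epsilon)$ is multiplied on the right by a matrix tending to $I$.

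After multiplication by an integer of size $2^{O(m)}$, the entries of $A(0)$ are algebraic integers in a fixed number field, with all conjugates bounded by $2^{O(m)}$. A nonzero Gram determinant of rows then has all conjugates bounded by $2^{O(m^2)}$ and has field norm of modulus at least one. Its modulus thus lies between $2^{-O(m^2)}$ and $2^{O(m^2)}$. The squared distances in the definition of $\chi$ are ratios of such determinants. Hence $\log\chi=O(m^2)$ for $A(0)$.

*Step 5: The run.* Let $k=\sum_\nu\sigma_\nu2^{\nu-1}<2^d$. In track $k\bmod2$, select the initial block, block $(l,\sigma_\nu)$ whenever $T_l$ contains $\xi_\nu$, and block $(l,0)$ whenever $T_l$ is constant. In the other track, select all blocks. Let $I_k$ be the set of rows of the selected blocks.

By Step 2, their common kernel is a line. It is spanned by a vector $\hat h_k$ that is supported on track $k\bmod2$ and has $g_0=e_1$. Since $\|q_l\|^2=\|g_{l-1}\|^2-\omega_l\|g_l\|^2$, we get $\|\hat h_k\|^2=2$. Each variable occurs in an even number of factors, so the minus signs in the matrices $U_{l1}$ cancel. Thus
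$$g_L=4^{-L}E_{21}(\epsilon^k)e_1=4^{-L}(e_1+\epsilon^ke_2).$$

Let $p^0$ and $p^1$ be the coordinate vectors of the first entry of $g_0$ in the two tracks. Put $\alpha=-2\epsilon/\beta$. For small $\epsilon>0$, let $\Sigma$ be the linear map that sends $p^1$ to $\alpha p^0+\sqrt{1-\alpha^2}\,p^1$ and fixes every other coordinate vector. Define
$$A=A(\epsilon)\Sigma^{-1},\qquad h_k=\Sigma\hat h_k.$$
Since $\Sigma\to I$ as $\epsilon\to0$, Steps 3 and 4 give (i) and (ii) for small $\epsilon$.

Let $y$ be the sum of the coordinate vectors of the second entry of $g_L$ in the two tracks. Then
$$\|h_k\|^2=2,\qquad h_{k+1}^Th_k=\alpha,\qquad h_k^Ty=4^{-L}\epsilon^k.$$
As $\epsilon=-\beta\alpha/2$, condition (b) of Lemma 2.2 holds with $T=2^d$. Condition (a) holds by Step 3, with $z^*=0$ and $v=e_\zeta$. This proves (iii). □

## 5. Upper Bounds for the Newton Method

Let $\lambda(x)$ be the lexicographically smallest element of $\mathscr M(x)$. It is a vertex of $\mathscr M(x)$, so its support is independent. Call $P\in\mathscr P(x)$ *consistent* if $A_iP=0$ whenever $\lambda_i(x)>0$. For example, $P_K$ is consistent if $K\in\mathscr B(x)$ contains $\operatorname{supp}\lambda(x)$. Consistency and $\chi$ are unchanged by positive scaling of the inequalities.

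The next lemma is in the spirit of the Lipschitz selections of Walkup and Wets (Ref. 22).

**Lemma 5.1.** If the rows of $A$ have unit length, then each $\lambda_i(\cdot)$ is Lipschitz with constant $\chi$. Every element of $\partial_B\Pi_C(x)$ is consistent.

**Proof.** If $\lambda(x)$ has support $K$, then
$$\lambda_K(x)=(A_KA_K^T)^{-1}(A_Kx-a_K).\tag{12}$$
The components of this affine map have gradients of norm at most $\chi$. There are finitely many such maps, so it suffices to prove that $\lambda(\cdot)$ is continuous.

Let $x^\nu\to x$, and assume without loss of generality that all $\lambda(x^\nu)$ have the same support $K$. By (12), they converge to some $\bar\lambda\in\mathscr M(x)$. Suppose that $\xi=\lambda(x)-\bar\lambda\ne0$. Then $\xi$ is lexicographically negative, and $\xi_i\ge0$ for $i\notin K$. Also, $A^T\xi=0$, and complementarity at $x$ gives $a^T\xi=0$.

For small $\theta>0$, the vector $\lambda(x^\nu)+\theta\xi$ is therefore nonnegative and complementary to $a-A\Pi_C(x^\nu)$. It is an element of $\mathscr M(x^\nu)$ that is lexicographically smaller than $\lambda(x^\nu)$, a contradiction.

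If $\lambda_i(x)>0$, continuity gives $A_i\Pi_C\equiv a_i$ near $x$. Hence $A_iP=0$ for all $P\in\partial_B\Pi_C(x)$. □

For $\Theta>1$, a *$\Theta$-chain* of length $N$ is a sequence of pairs $(y^j,P^j)$, $1\le j\le N$, with $P^j\in\mathscr P(y^j)$, such that
$$d_j:=\|R(y^j,P^j)\|>0,\qquad r_j:=\|y^j-x^*\|,\qquad r_{j+1}\le d_j/\Theta\quad(j<N).$$
By the proof of Lemma 2.1, $d_j\le r_j$.

**Lemma 5.2.** A $\Theta$-chain has length less than $2m$ in each of the following cases:

(i) $\Theta=2\chi$, and every $P^j$ is consistent;

(ii) $A$ is integral, its subdeterminants have modulus at most $\Delta$, and $\Theta=3mn^2\Delta^3$.

**Proof.** Put $\bar a=a-Az^*$ and $\lambda^*=\lambda(x^*)$. These vectors are nonnegative and have disjoint supports.

(i) Normalize the rows, and put $t_i=\bar a_i+\lambda_i^*/\chi$. Let $P=P_K$ be consistent at $x$, and let $r=\|x-x^*\|$. For $i\in K$, we have $\bar a_i=A_i(\Pi_C(x)-z^*)\le r$. If $A_iP\ne0$, then $\lambda_i(x)=0$, so $\lambda_i^*\le\chi r$ by Lemma 5.1. Now (6) gives
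$$\|R(x,P)\|\le\chi\sum_{i\in K}\bar a_i+\sum_{i:\,A_iP\ne0}\lambda_i^*\le\chi\sum_{i:\,t_i\le r}t_i.\tag{13}$$

Put $r_{N+1}=0$, and let $n_j$ be the number of indices $i$ with $r_{j+1}<t_i\le r_j$. Then $\sum_jn_j\le m$, and $n_N>0$ by (13). If $n_j=0$, then
$$\Theta r_{j+1}\le d_j\le\chi\sum_{l>j}n_lr_l\le\chi r_{j+1}\sum_{l>j}n_l\Theta^{-(l-j-1)}.$$
Divide by $\Theta r_{j+1}$ and sum over all such $j$. Their number is less than $\chi m/(\Theta-1)\le m$. At most $m$ indices have $n_j>0$, so $N<2m$.

(ii) Let $K\in\mathscr B(x)$ and $R=R(x,P_K)$. Fix a column basis of $A_K$. For each of the other $n-|K|$ columns, Cramer's rule gives an integer vector $g\in\ker A_K$ that is supported on the basis and that column, and is nonzero in that column. These vectors form a basis of $\ker A_K$. The entries of $g$ and of $Ag$ have modulus at most $\Delta$.

By (6),
$$A_iR=\bar a_i\quad(i\in K),\qquad g^TR=(Ag)^T\lambda^*.$$
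Each of these $n$ numbers has the form $u^T(\bar a+\lambda^*)$, with $u\in\mathbb Z^m$ and $\|u\|_\infty\le\Delta$. Let $\omega$ be the largest of their moduli. We claim that
$$\omega\le\sqrt n\,\Delta\|R\|,\qquad\|R\|\le n^{3/2}\Delta\,\omega.\tag{14}$$

The first inequality is immediate. For the second, let $i\in K$. One of the vectors $g$ constructed for $K\setminus\{i\}$ has $|A_ig|\ge1$. So $A_i$ is at distance at least $1/(\sqrt n\Delta)$ from the span of the other rows of $A_K$, and (6) gives
$$\|(I-P_K)R\|\le|K|\sqrt n\,\Delta\,\omega.$$
A unit vector of $\ker A_K$ has coefficients of modulus at most one in the basis $\{g\}$, as its nonbasic coordinates show. Hence $\|P_KR\|\le(n-|K|)\omega$. This proves (14).

Suppose that a chain has length $2m$. By (14), the corresponding numbers $\omega_j=|u_j^T(\bar a+\lambda^*)|$ are positive and satisfy
$$\omega_{j+1}\le\omega_j/(3m\Delta).$$
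Put $B=2m\Delta$. As $\gamma$ ranges over $\{0,\dots,B\}^{2m}$, the sum $\sum_j\gamma_ju_j$ takes at most $(B^2+1)^m<(B+1)^{2m}$ values. Thus there is a nontrivial integer relation $\sum_j\gamma_ju_j=0$ with $|\gamma_j|\le B$. For the first $j$ with $\gamma_j\ne0$, we obtain
$$\omega_j\le B\sum_{l>j}\omega_l<\frac{2m\Delta}{3m\Delta-1}\,\omega_j\le\omega_j,$$
a contradiction. □

**Theorem 5.1.** Let $F(z)=Mz+c$, with $0<\rho<1$. For all $a$ with $C\neq\emptyset$, all $c$, and all $x^0$, a run has length at most
$$2m\left\lceil\frac{\log\Theta}{\log(1/\rho)}\right\rceil\tag{15}$$
in each of the following cases:

(i) $\Theta=2\chi$, and the run uses only consistent projectors, as every essential run does;

(ii) $\Theta=3mn^2\Delta^3$, where $A$ is integral and $\Delta$ is the largest modulus of its subdeterminants, and the run is arbitrary.

**Proof.** Let $L$ be the ceiling in (15), and suppose that $x^{2mL}\ne x^*$. By (5), for $k<2mL$ we have $R(x^k,P_k)\ne0$ and
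$$\|x^{k+L}-x^*\|\le\rho^L\|R(x^k,P_k)\|\le\|R(x^k,P_k)\|/\Theta.$$
The indices $0,L,\dots,(2m-1)L$ then give a $\Theta$-chain of length $2m$, contrary to Lemma 5.2. □

**Remark 5.1.** Fix $\mu\in(1/2,2)$ with $\mu\ne1$. On the cones of Theorem 4.1, every essential run has length $O(m^3)$, whatever $c$ and $x^0$ are, while some Han–Sun run has length $2^{m^{1-o(1)}}$. On the other hand, for a totally unimodular $A$ and fixed $\rho<1$, every run has length $O(m\log(2mn))$. This covers flow polytopes and the Birkhoff polytope.

**Theorem 5.2.** Let $Q\ge3$ and $1\le d\le\ell\le2^{d/2}$ be integers, and let $n=20d+4\ell+2$ and $\mu=Q/(Q+2)$. There is an integral description of $\mathbb R^n_+$ for which the bound in Theorem 5.1(ii), with $M=\mu I$, is $O(\ell2^d)$, while for some $c$ there is a run longer than $\ell2^d$. The implied constant is absolute.

**Proof.** We specialize the proof of Theorem 3.1. Here $\rho=2/Q$, $\epsilon=-1/Q$, and $n=2N$.

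Put $\nu=1/|r_{i\sigma}|$, an integer. By Lagrange's four-square theorem, we can choose $b_{i\sigma}$ so that $2\nu b_{i\sigma}$ is an integer vector of squared norm $4\nu^2-2$. After multiplication by $2\nu$, the five forms belonging to $(i,\sigma)$ in each group are integral, with maximum norm $2\nu$. The remaining forms have entries $0,\pm1$.

Take $z^*=0$ and $v=-(1,\dots,1)$, and embed $\mathbb R^N$ by $g\mapsto(g,-g)/\sqrt2$. Represent each form $f$ by $(f,-f)$, and use the vectors $(e_i-e_1,e_i-e_1)$, $2\le i\le N$, for the complement. With $\kappa_f=1/\|f\|_\infty$, the inequalities (8) have the nonpositive integer normals $\|f\|_\infty v\pm f$.

For each $i$, twenty rows have norm at most $4\sqrt n\,Q^{2^{i-1}}$. All other rows have norm at most $4\sqrt n$. Hadamard's inequality gives
$$\Delta\le(4\sqrt n)^nQ^{20\cdot2^d}.$$
Since $m\le7n=O(\ell)$ and $\ell\le2^{d/2}$, we get $\log\Theta=O(2^d\log Q)$. Thus (15) is $O(\ell2^d)$, and Theorem 3.1 supplies the run. □

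## 6. Implementation Aspects

Theorem 5.1(i) gives one way to exclude the runs of Section 4: always choose $K$ to contain the support of the lexicographically smallest multiplier. A simpler rule, which also makes the iteration independent of the description of $C$, is to use all active constraints.

The resulting projector is the one computed by Li, Sun, and Toh (Ref. 6), who showed that it belongs to $\mathscr P(x)$. The following observation is elementary, and we claim no novelty for it.

**Proposition 6.1.** The orthogonal projector $P$ onto $\ker A_{I(x)}$ belongs to $\partial_B\Pi_C(x)$.

**Proof.** Let $z=\Pi_C(x)$ and $x_\theta=x+\theta\sum_{i\in I(x)}A_i^T$, with $\theta>0$. Then $x_\theta-z$ lies in the relative interior of $N_C(z)$. For small $h$, the point $z+Ph$ is feasible and has the same active constraints as $z$, and
$$x_\theta+h-(z+Ph)=x_\theta-z+(I-P)h\in N_C(z).$$
Hence $\Pi_C(x_\theta+h)=z+Ph$, so $\Pi_C'(x_\theta)=P$. Let $\theta\downarrow0$. □

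Thus, extending any $K\in\mathscr B(x)$ to a maximal independent subset of $I(x)$ produces an essential run. Under the contraction condition, this one rank computation per step reduces the worst-case length from $2^{m^{1-o(1)}}$ to $O(m^3)$ on the cones of Theorem 4.1.

**Remark 6.1.** The slow runs need exact degeneracy. Two distinct affine maps of the form (2) agree only on a proper affine subspace, so $\mathscr P(x)=\partial_B\Pi_C(x)$ is a singleton outside a null set. For fixed $A$, $a$, and positive definite $M$, formula (4) is an invertible affine function of $c$ for each of the finitely many sets $K$. Hence, for almost every $c$, all steps after the first use essential pieces. Theorems 3.1 and 4.1 show that this genericity cannot be replaced by good conditioning of $M$ and $A$, or by irredundancy of the constraints.
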